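# How often must atoms interact? A sharp threshold for time-of-flight tomography of lattice bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean time-of-flight image of a lattice gas is a one-body observable, and it remains one under every non-interacting evolution. We determine how many interaction pulses must be inserted into such an evolution before this observable suffices for tomography of an arbitrary state of $N$ bosons on $k$ sites. A single pulse gives tomographic completeness, for all $N$ and $k$. Stable reconstruction takes more. At fixed filling, and with random single-particle evolutions between the pulses, the lower frame bound jumps from zero to its optimal value one at an explicit multiple of $\ln k$ pulses, within a window of bounded width. Just above this threshold compressed sensing is possible, although the frame is still far from tight. No other choice of single-particle evolutions or on-site interactions saves more than a constant factor. No cut-off on the occupation numbers is imposed.

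## I. Introduction

To reconstruct a quantum state, one needs the expectation values of a large family of observables. An experiment with cold atoms offers only a few, chief among them the momentum distribution recorded in time of flight. Ohliger, Nesme, and Eisert proposed to bridge this gap by applying a random circuit before the image is taken [1]. If the circuit is a very accurate unitary 2-design, the evolved copies of one observable form an approximately tight frame, and compressed sensing [2] applies. Their proposal for $k$ sites uses $O(k^2\log k)$ layers of interacting double wells.

Interactions are indispensable in such a scheme, because without them the mean image depends only on the one-body density matrix. This suggests asking how often the atoms have to interact. We count *pulses*, that is, periods in which tunnelling is frozen and the on-site interaction acts, as in collapse-and-revival experiments [3]. Non-interacting evolution between the pulses is not counted.

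There are two answers. For tomographic completeness, one pulse is enough. For a well-conditioned reconstruction, random circuits with pulses of phase $\theta$ at filling $\nu$ have a sharp threshold at

$$
m_*=\frac{\ln k}{\ln(1+4\sigma)}+\frac{\ln k}{4\ln(1+\sigma)},\qquad \sigma=\sigma_\theta=4\nu(1+\nu)\sin^2\frac{\theta}{2}. \tag{1}
$$

The first term is the time a one-body operator needs to grow until it involves a finite fraction of the atoms. The second is the time needed to reach the remaining ones. For $\nu=1$ and $\theta=\pi$ one finds $m_*\approx0.40\ln k$. We also prove that the order $\ln k$ cannot be improved by optimizing the circuit.

Several earlier results are related. Non-interacting quenches give access to low-order correlation functions [4,5]. They give the full state if one records the joint counting statistics of all particles instead of mean densities [6]. Completeness under generic interacting dynamics is established in Refs. [7,8], and the depth needed for designs with a conserved charge is studied in Ref. [9]. Counting only the gates outside a free group follows the treatment of non-Clifford gates in Ref. [10]. Markov chains for operator size are a standard tool for qubit circuits [11,12], and a logarithmic time is what the fast-scrambling picture predicts [13]. We know of no earlier determination of the number of pulses needed for tomography. It requires a lower bound on the probability of *every* operator size, including the exponentially rare ones.

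Section II introduces pulsed circuits and proves completeness for one pulse. Section III establishes the threshold, and Section IV gives the lower bound for arbitrary circuits. Compressed sensing and the realization in optical lattices are treated in Section V, and Section VI concludes.

## II. Tomography by means of interaction pulses

We first fix the model and reduce its analysis to a distribution on $N+1$ points.

### A. Pulsed circuits and frame bounds

Let $\mathcal H$ be the space of $N\ge1$ bosons on $k\ge2$ sites, of dimension $d=\binom{N+k-1}{N}$. We use Schatten norms and the scalar product $(X,Y)=\operatorname{Tr}X^\dagger Y$. Write $E_{ab}=\hat b_a^\dagger\hat b_b$ and $\hat n_a=E_{aa}$. Up to known constants, time of flight at a fixed momentum $p$ measures the traceless observable

$$
S=\sum_{a\ne b}e^{\mathrm ip(a-b)}E_{ab},\qquad \|S\|_2^2=d\,N(N+k)\frac{k-1}{k+1},\qquad w_0=\frac{S}{\|S\|_2}. \tag{2}
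$$

**Definition 1 (Pulsed circuit).** A free evolution is the second quantization $\Gamma(u)$ of some $u\in U(k)$. A pulse is $K_\theta=e^{-\mathrm i\theta H}$ with $H=\frac12\sum_a\hat n_a(\hat n_a-1)$. A circuit with $m$ pulses is

$$
U=\Gamma(u_0)K_{\theta_1}\Gamma(u_1)\cdots K_{\theta_m}\Gamma(u_m). \tag{3}
$$

**Definition 2 (Frame bound).** For a random circuit $U$, let $w=U^\dagger w_0U$. The frame bound $A$ is the smallest eigenvalue, on traceless operators, of the sampling operator

$$
\mathcal W(X)=(d^2-1)\,\mathbb E\,(w,X)\,w. \tag{4}
$$

Tomographic completeness means $A>0$. The mean eigenvalue of $\mathcal W$ is one, so $A\le1$, with equality exactly for a tight frame. Compared with a tight frame, linear inversion amplifies errors by a factor of up to $A^{-1/2}$.

In asymptotic statements, $k\to\infty$ at fixed filling $\nu=N/k$, and $z=\nu/(1+\nu)$. The letters $c,C$ denote positive constants depending only on $\nu$ and $\theta$, and $\asymp$ means equality up to such factors.

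### B. Size of observables

Let $F_j$ be the span of all products of at most $j$ of the $E_{ab}$. Let $V_j$ be the orthogonal complement of $F_{j-1}$ in $F_j$, and let $\Pi_j$ project onto $V_j$.

Under free evolutions, $\mathcal B(\mathcal H)$ splits into the inequivalent irreducible representations with highest weights $(j,0,\dots,0,-j)$, $0\le j\le N$; see Ref. [14]. These are the $V_j$, since the highest weight vector $E_{1k}^{\,i}$ lies in $F_j$ exactly for $i\le j$. The dimensions are

$$
\dim F_j=\binom{j+k-1}{j}^2,\qquad v_j=\dim V_j=\frac{2j+k-1}{k-1}\binom{j+k-2}{j}^2. \tag{5}
$$

The Casimir operator

$$
\mathcal C(X)=\tfrac12\sum_{a,b}[E_{ab},[E_{ba},X]]=\lambda_NX-\sum_{a,b}E_{ab}XE_{ba} \tag{6}
$$

acts on $V_j$ as $\lambda_j=j(j+k-1)$. Each $V_j$ is closed under adjoints and under complex conjugation in the Fock basis.

**Definition 3 (Size).** The size distribution of an operator $X\ne0$ is $j\mapsto\|\Pi_jX\|_2^2/\|X\|_2^2$.

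If $u_m$ is Haar distributed and independent of the rest of the circuit, Schur's lemma gives

$$
\mathcal W=(d^2-1)\sum_{j=1}^N\frac{\mathbb E\|\Pi_jw\|_2^2}{v_j}\,\Pi_j. \tag{7}
$$

The mean size distribution of $w$ must therefore be compared with $\mu_j=v_j/d^2$. By Eq. (5),

$$
\mu_{N-\delta}\le e^{-c\delta},\qquad \mu_{N-\delta}\to(1-z^2)z^{2\delta}\ \text{ for fixed }\delta. \tag{8}
$$

### C. Completeness from one pulse

The map $\mathcal K_\theta(X)=K_\theta^\dagger XK_\theta$ acts as

$$
\mathcal K_\theta(E_{ab})=\hat b_a^\dagger\,e^{\mathrm i\theta(\hat n_a-\hat n_b)}\,\hat b_b. \tag{9}
$$

**Theorem 1 (One pulse is complete).** *Fix $N$ and $k$. For all but finitely many $\theta\in[0,2\pi]$, the circuit $K_\theta\Gamma(u)$ with Haar distributed $u$ is tomographically complete.*

*Proof:* The terms of $\mathcal K_\theta(S)$ have distinct weights, and $\Pi_j$ preserves weight spaces. By Eq. (7), it suffices to show that for $1\le j\le N$ the trigonometric polynomial $\theta\mapsto\Pi_j\mathcal K_\theta(E_{12})$ does not vanish identically.

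Its derivative of order $j-1$ at zero is a nonzero multiple of $\Pi_jY$, where $Y=\hat b_1^\dagger(\hat n_1-\hat n_2)^{j-1}\hat b_2\in F_j$. Suppose that $\Pi_jY=0$, so that $Y\in F_{j-1}$. Normal ordering then gives $Y=\hat b_1^\dagger g(\hat n)\hat b_2$ with $\deg g\le j-2$. Evaluating at the $N$ configurations $(i,N-1-i,0,\dots,0)$, we find that $(2i-N+1)^{j-1}$ agrees at $N\ge j$ points with a polynomial of lower degree. This is impossible. ∎

## III. Frames from random pulsed circuits

We now ask when the frame becomes well conditioned.

**Definition 4 (Random pulsed circuit).** Fix $\theta\in(0,\pi]$. In Eq. (3), take $u_0,\dots,u_m$ Haar distributed, $\theta_1=\dots=\theta_{m-1}=\theta$, and $\theta_m$ uniform in $[0,\theta]$, all independently.

**Theorem 2 (Threshold).** *For the random pulsed circuit, with $m_*$ as in Eq. (1) and $k\to\infty$,*

$$
A\to0\ \text{ if }\ m-m_*\to-\infty,\qquad A\to1\ \text{ if }\ m-m_*\to+\infty.
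$$

The proof occupies the rest of this section. Sections IV and V can be read independently of it.

### A. A Markov chain and its duality

By Schur's lemma, a pulse between two random free evolutions changes the size according to the stochastic matrix

$$
P_\vartheta(j,l)=v_j^{-1}\operatorname{Tr}\big(\Pi_l\mathcal K_\vartheta\Pi_j\mathcal K_{-\vartheta}\big).
$$

Complex conjugation gives $P_\vartheta=P_{-\vartheta}$, and hence reversibility: $\mu_jP_\vartheta(j,l)=\mu_lP_\vartheta(l,j)$. Size $0$ is never reached from a positive size. With $P=P_\theta$ and $Q=\theta^{-1}\int_0^\theta P_\vartheta\,\mathrm d\vartheta$, Eq. (7) becomes

$$
A=(1-d^{-2})\min_{1\le l\le N}\frac{(P^{m-1}Q)(1,l)}{\mu_l}. \tag{10}
$$

We will obtain the behavior at large sizes from that of few-body operators. For a Hermitian orthonormal basis $\mathcal B_l$ of $V_l$, set

$$
T_l(X)=\frac d{v_l}\sum_{Y\in\mathcal B_l}YXY.
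$$

This map is self-adjoint and commutes with free evolutions. It is a unital channel because $\mathcal H$ is irreducible. It therefore acts on $V_j$ as a number $R_l(j)\in[-1,1]$. Expanding in the bases and computing $\operatorname{Tr}(T_lT_i)$, we get

$$
R_l(j)=\frac d{v_jv_l}\sum_{X\in\mathcal B_j,\,Y\in\mathcal B_l}\operatorname{Tr}(XYXY)=R_j(l),\qquad \sum_j\mu_jR_l(j)R_i(j)=\frac{\delta_{li}}{v_l}.
$$

Up to normalization, $R$ is the MacWilliams transform of permutation-invariant codes, whose entries are Racah polynomials [15]. We derive the properties we need directly.

Let $\Phi(X)=\sum_\alpha Y_\alpha XY_\alpha^\dagger$ be a channel, and let $q(l)=d^{-1}\sum_\alpha\|\Pi_lY_\alpha\|_2^2$ be the size distribution of its Kraus operators. The symmetry of $R$ gives

$$
v_j^{-1}\operatorname{Tr}(\Pi_j\Phi)=d^{-1}\sum_\alpha(Y_\alpha,T_jY_\alpha)=\sum_lq(l)R_l(j). \tag{11}
$$

For $\Phi=\mathcal K_{-\theta}T_l\mathcal K_\theta$ this reads

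$$
PR_l=\sum_iP(l,i)R_i. \tag{12}
$$

The channel $T_1$ has Kraus operators $Z^{-1/2}\bar E_{ab}$, where $\bar E_{ab}=E_{ab}-\nu\delta_{ab}$ and $Z=\lambda_N-N^2/k=\nu(1+\nu)k(k-1)$. By Eq. (6), its eigenvalues are $x_j=R_1(j)=1-\lambda_j/Z$. Consequently

$$
1-x_j\asymp\frac jk,\qquad c\delta-C\le kx_{N-\delta}\le C\delta,\qquad kx_{N-\delta}\to\frac{(2\nu+1)\delta-\nu^2}{\nu(1+\nu)}, \tag{13}
$$

where the limit is for fixed $\delta$. Errors will be measured by $\eta_j=\min\{1-x_j,\ |x_j|+1/k\}$.

**Theorem 3 (Approximation by powers).** *For $1\le j\le N$ and $0\le l\le N$,*

$$
|R_l(j)-x_j^l|\le Cl^4\eta_j/k.
$$

*Proof:* Left multiplication by a Hermitian element of $V_1$ is self-adjoint and maps each $F_l$ into $F_{l+1}$. It thus changes the size by at most one. Applying Eq. (11) to $T_1T_l$ gives

$$
x_jR_l(j)=\gamma_l^+R_{l+1}(j)+\gamma_l^0R_l(j)+\gamma_l^-R_{l-1}(j)
$$

with nonnegative coefficients summing to one. Here $\gamma_0^+=1$, and orthogonality gives $\gamma_1^-=1/(k^2-1)$. Setting $j=1$ and using $R_l(1)=x_l$, we find

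$$
kx_l=(k+2l)\gamma_l^+-(k+2l-2)\gamma_l^-,
$$

so that $1-\gamma_l^+\le Cl/k$.

Let $l\ge1$. Iterating the recurrence gives $x_j^l=\sum_{i\le l}g_iR_i(j)$, where $g$ is the law at time $l$ of the birth-and-death chain with probabilities $\gamma$, started at $0$. In particular $1-g_l\le Cl^2/k$ and $g_0\le\gamma_1^-$. The identity

$$
x_j^l-R_l(j)=\sum_{i<l}g_i\big(R_i(j)-R_l(j)\big)
$$

first yields the bound $Cl^2/k$. Since $1-x_j\ge c/k$, it follows that for $1\le i\le l$

$$
|1-R_i(j)|\le Cl^2(1-x_j),\qquad |R_i(j)|\le Cl^2(|x_j|+1/k).
$$

Inserting each of these into the same identity proves the claim. ∎

### B. Action of a single pulse

In the coordinate $x_j$, a pulse acts almost deterministically, through the map

$$
\phi_\vartheta(x)=\frac{x}{\big(1+\sigma_\vartheta(1-x)\big)^4}.
$$

**Theorem 4 (One step).** *Let $j\ge1$ and let $j'$ have law $P_\vartheta(j,\cdot)$. Uniformly in $j$ and $\vartheta$,*

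$$
\big|\mathbb E\,x_{j'}-\phi_\vartheta(x_j)\big|\le C\eta_j/k,\qquad \mathbb E\big(x_{j'}-\phi_\vartheta(x_j)\big)^2\le C\eta_j/k.
$$

*Moreover, $P_\vartheta(1,1)=(1+\sigma_\vartheta)^{-4}+O(1/k)$.*

*Proof:* We bound the sizes of operators on a few sites, sharpen the bound for distinct sites, and then apply the duality.

*Operators on a few sites.* Let $I$ be a set of at most four sites. Let $\beta,\beta'$ be multi-indices with disjoint supports in $I$ and $|\beta|=|\beta'|=s\le2$. For a function $f$ of the occupation numbers, put

$$
X_f=(\hat b^\dagger)^\beta f(\hat n)\,\hat b^{\beta'},\qquad\alpha_a=1+\beta_a+\beta'_a.
$$

Let $n_1,\dots,n_k$ be independent with the negative binomial laws $B_{\alpha_a}$, where $B_\alpha(n)=\binom{n+\alpha-1}{n}(1-z)^\alpha z^n$. In the Fock basis one finds

$$
\|X_f\|_2^2=\|X_1\|_2^2\;\mathbb E\Big[|f(n)|^2\,\Big|\sum_an_a=N-s\Big],\qquad \|X_1\|_2^2=\beta!\,\beta'!\binom{N+k+s-1}{N-s}\le Cd.
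$$

We remove the conditioning in the manner of Ref. [16]. It multiplies the law of $(n_a)_{a\in I}$ by at most $\max_nB_{k-|I|}(n)/B_{k+2s}(N-s)$. The maximum is attained at $n=N+O(1)$. For $n=N+O(1)$ and $\alpha=k+O(1)$, increasing $n$ or $\alpha$ by one multiplies $B_\alpha(n)$ by $z(n+\alpha)/(n+1)$ or by $(1-z)(n+\alpha)/\alpha$. Both factors are $1+O(1/k)$, so the ratio is at most $1+C/k$.

If $g$ is a polynomial of degree at most $l-s$, then $X_g\in F_l$. Hence, for $f$ and $g$ depending only on the sites in $I$,

$$
\sum_{i>l}\|\Pi_iX_f\|_2^2\le(1+C/k)\,\|X_1\|_2^2\min_{\deg g\le l-s}\mathbb E|f-g|^2, \tag{14}
$$

where $g=0$ if $l<s$.

The orthonormal polynomials $M_i$ of $B_\alpha$ are the normalized Meixner polynomials. Their generating function [17, Sec. 9.10] states that

$$
e^{\mathrm i\omega n}=(1-\sqrt z\,y)^\alpha\sum_{i\ge0}\binom{i+\alpha-1}{i}^{1/2}y^iM_i(n),\qquad y=\frac{\sqrt z\,(1-e^{\mathrm i\omega})}{1-ze^{\mathrm i\omega}}. \tag{15}
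$$

Here $|y|^2=\sigma_\omega/(1+\sigma_\omega)$. The squared moduli of the coefficients therefore have generating function $(1+\sigma_\omega(1-x))^{-\alpha}$. The coefficients decay exponentially, uniformly in real $\omega$, and so do their $\omega$-derivatives of any fixed order. It follows that

$$
\|\Pi_lX_f\|_2^2\le Cd\,e^{-cl} \tag{16}
$$

whenever $f$ is a phase $\exp(\mathrm i\sum_{a\in I}\omega_an_a)$ times a polynomial in $(n_a)_{a\in I}$ with bounded degree and coefficients. By Eq. (9) and the commutation relations, this covers every product of one or two operators $\mathcal K_\vartheta(\bar E_{ab})$ or $\partial_\vartheta\mathcal K_\vartheta(\bar E_{ab})$, with possibly different values of $\vartheta$.

*Distinct sites.* Let $r\in\{1,2\}$ and consider $\mathcal K_\vartheta(E_{a_1b_1}\cdots E_{a_rb_r})$ with $2r$ distinct indices. This is $X_f$ with $s=r$, $f=e^{\mathrm i\vartheta\,\epsilon\cdot n}$ and $\epsilon=\beta-\beta'$. Denote its size distribution by $q^\circ$, and let $p_r$ be the distribution with generating function $\phi_\vartheta^r$. All $2r$ sites have $\alpha_a=2$, so Eqs. (14) and (15) give

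$$
q^\circ(>l)\le(1+C/k)\,p_r(>l)\quad\text{for all }l\ge0. \tag{17}
$$

To obtain a two-sided comparison, we compute the mean of $q^\circ$. By Eq. (6) and the commutation relations, $\mathcal C(X_f)=X_{\tilde f}$ with

$$
\tilde f(n)=\lambda_rf(n)+\sum_{a\ne b}n_a(n_b+\alpha_b)\big(f(n)-f(n-e_a+e_b)\big).
$$

The conditioned law is Dirichlet-multinomial. Under it, $n_a(n_b+\alpha_b)$ has mean $\alpha_a\alpha_b\chi$ for $a\neq b$, where

$$
\chi=\frac{(N-r)(N+k+r)}{(k+2r)(k+2r+1)}=\nu(1+\nu)+O(1/k).
$$

Therefore

$$
\sum_l\lambda_lq^\circ(l)=\lambda_r+\chi\sum_{a\ne b}\alpha_a\alpha_b\big(1-\cos\vartheta(\epsilon_a-\epsilon_b)\big)=kr(1+4\sigma_\vartheta)+O(1).
$$

Since $\lambda_l=kl+l(l-1)$, and Eq. (17) bounds the second moment, $q^\circ$ has mean $r(1+4\sigma_\vartheta)+O(1/k)$. Up to $O(1/k)$ this is the mean of $p_r$. Thus the differences $q^\circ(>l)-p_r(>l)$ sum to $O(1/k)$. By Eq. (17), so do their positive parts. We conclude that

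$$
\sum_{l\ge0}|q^\circ(>l)-p_r(>l)|\le C/k. \tag{18}
$$

*Duality.* Equation (11) for $\Phi=\mathcal K_\vartheta T_1^r\mathcal K_{-\vartheta}$ gives $\mathbb E\,x_{j'}^r=\sum_lq_r(l)R_l(j)$. Here $q_r$ is the size distribution of the Kraus operators $Z^{-r/2}\mathcal K_\vartheta(\bar E_{a_1b_1}\cdots\bar E_{a_rb_r})$.

Only $O(k^{2r-1})$ index tuples have a repeated index, while $Z^r\asymp k^{2r}$. By Eq. (16), we therefore have $q_r(l)\le Ce^{-cl}$, and Eq. (18) holds with $q_r$ in place of $q^\circ$. Since $q_1=P_\vartheta(1,\cdot)$, this proves the last assertion of the theorem.

Further, $q_1(0)=0$. We also have $q_2(0)\le C/k^2$, because only $O(k^2)$ tuples give operators of weight zero. For $|x|\le1$, summation by parts now yields

$$
\Big|\sum_lq_r(l)x^l-\phi_\vartheta(x)^r\Big|=(1-x)\Big|\sum_{l\ge0}\big(q_r(>l)-p_r(>l)\big)x^l\Big|\le\frac Ck(1-x)\Big(|x|+\frac1k\Big).
$$

Together with Theorem 3, this gives $\mathbb E\,x_{j'}^r=\phi_\vartheta(x_j)^r+O(\eta_j/k)$ for $r=1,2$. Both estimates follow. ∎

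### C. Mixing of the size

The number of pulses still needed from size $j\ge1$ turns out to be

$$
\tau(j)=\frac{\ln(N/j)}{\ln(1+4\sigma)}+\frac{\ln(1+N-j)}{4\ln(1+\sigma)}.
$$

Both terms decrease with $j$. We have $\tau(1)=m_*+O(1)$ and $0\le\tau(j)\le C\ln(1+N-j)$. Let $j_0,j_1,\dots$ be the chain with transition matrix $P$, and let $t_L$ be the first time at which $x_{j_t}<L/k$.

**Theorem 5 (Trajectory and mixing).**

*(a) For every $\varepsilon>0$ and every sufficiently large $L$ there is a constant $C'$ with the following property. For all large $k$ and all $j_0\ge1$, with probability at least $1-\varepsilon$,*

$$
|\tau(j_0)-\tau(j_t)-t|\le C'\quad\text{for all }t\le t_L. \tag{19}
$$

*In particular, $t_L-\tau(j_0)$ is bounded on this event.*

*(b) If $j\ge1$ and $t-\tau(j)\to\infty$ as $k\to\infty$, then $\|P^t(j,\cdot)-\mu\|_1\to0$.*

*Proof:* (a) Write $x,x'$ for the coordinates before and after a step, and $\phi=\phi_\theta$.

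First let $1-x<L/k$. By Theorem 4, $1-x'$ has mean $(1+4\sigma+o(1))(1-x)$ and second moment at most $C(1-x)^2$. The Paley–Zygmund inequality gives

$$
\mathbb P\big[1-x'\ge(1+\sigma)(1-x)\big]\ge c_0>0 \tag{20}
$$

for large $k$, with $c_0$ independent of $L$. A run of $O(\ln L)$ such steps leaves the region. Moreover, $\mathbb E(1-x')\le C(1-x)$ holds everywhere. Hence, with probability at least $1-\varepsilon/2$, both the exit time and the value of $k(1-x)$ at exit are bounded in terms of $L$ and $\varepsilon$. This stage contributes a bounded amount to Eq. (19).

Next let $L/k\le x\le1-L/k$. Here $\eta\asymp x(1-x)\asymp\phi(x)(1-\phi(x))$ and $k\eta\ge L$. Define

$$
h(x)=\frac{\ln(1-x)}{\ln(1+4\sigma)}-\frac{\ln x}{4\ln(1+\sigma)}.
$$

By Eq. (13), $\tau(j)+h(x_j)$ is independent of $j$ up to $O(1)$ as long as $x_j\ge1/k$. The function $h\circ\phi-h$ extends smoothly to $[0,1]$. It equals one at both endpoints, since $\phi'(1)=1+4\sigma$ and $\phi'(0)=(1+\sigma)^{-4}$. It is positive in between, since $\phi(x)<x$.

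Call a step regular if $|x'-\phi(x)|\le\eta(k\eta)^{-1/4}$. By Theorem 4 and Chebyshev's inequality, a step is irregular with probability at most $C(k\eta)^{-1/2}$. We have $|h'(x)|\le C/(x(1-x))$. For large $L$, a regular step therefore satisfies $x'\ge1/k$ and

$$
c\le h(x')-h(x)=1+O(\eta)+O\big((k\eta)^{-1/4}\big).
$$

Now $\eta\asymp\min\{(1+4\sigma)^h,(1+\sigma)^{-4h}\}$. Along any run of regular steps in this region, comparison with geometric series gives

$$
\sum\eta\le C,\qquad\sum(k\eta)^{-1/4}\le C,\qquad\sum(k\eta)^{-1/2}\le CL^{-1/2}.
$$

So with probability at least $1-CL^{-1/2}$, all steps until $t_L$ are regular. On that event the accumulated error is bounded, which proves (a).

(b) At time $t_L$ we have $N-j_{t_L}\le CL$. By (a) and the strong Markov property, it suffices to show that, for $j=N-\delta$ with fixed $\delta$,

$$
\lim_{t\to\infty}\limsup_{k\to\infty}\|P^t(j,\cdot)-\mu\|_1=0.
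$$

Let $f=\mathbf 1_{\{j\}}/\mu_j$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. By reversibility, the distance above is at most $\|P^tf-1\|$.

The functions $\hat R_l=\sqrt{v_l}R_l$ are orthonormal, and $\hat R_0,\dots,\hat R_n$ span the polynomials in $x$ of degree at most $n$. Polynomials are dense in $L^2$ of the limiting geometric law in Eq. (8). By Eqs. (8) and (13) and dominated convergence, $f$ is thus within $\varepsilon$ of this span for some $n=n(\varepsilon,\delta)$ and all large $k$. Also, $\|f\|$ stays bounded.

For fixed $l\ge1$, Eq. (12) and reversibility give

$$
\|P\hat R_l-P(l,l)\hat R_l\|^2=\sum_{i\ne l}P(l,i)P(i,l)\le\frac{v_l}{v_{l+1}}+l\,\frac{v_{l-1}}{v_l}\to0.
$$

By Eq. (20), $P(l,l)\le1-c_0$ for large $k$. Since $P$ is a contraction on $L^2(\mu)$,

$$
\limsup_k\|P^tf-1\|\le\varepsilon+(1-c_0)^t\limsup_k\|f\|.
$$

This proves (b). ∎

### D. No size is skipped

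Theorem 5 does not control sizes $l$ with very small $\mu_l$, and these enter Eq. (10) as well. This is the purpose of the pulse of random length. While the interaction acts, the size must pass through every intermediate value.

**Theorem 6 (Intermediate sizes).** *For $1\le j<l\le N$,*

$$
Q(j,l)\ge c\,\frac{P(j,\ge l)^2}{(N-j)^2}.
$$

*Proof:* Let $T^\vartheta=\mathcal K_{-\vartheta}T_1\mathcal K_\vartheta$ and $\dot T^\vartheta=\partial_\vartheta T^\vartheta$. Apply Eq. (11) to $T^\vartheta T^{\vartheta'}$ and differentiate once in each parameter. For reasons of weight, only $O(k^3)$ of the $k^4$ Kraus operators can have a component of size one, and only $O(k^2)$ a component of size zero. Equation (16) then gives

$$
|\partial_\vartheta\partial_{\vartheta'}q(l)|\le Ce^{-cl}k^{-\max\{2-l,0\}}.
$$

Using Theorem 3 and Eq. (13), we obtain

$$
v_j^{-1}\operatorname{Tr}\big(\Pi_j(\dot T^\vartheta)^2\big)\le C(|x_j|+1/k)^2\le C(N-j)^2/k^2. \tag{21}
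$$

The map $\mathcal D=[H,\cdot\,]$ is self-adjoint and sends each $F_i$ into $F_{i+1}$, so it changes the size by at most one. For $X\in\mathcal B_j$, put $X_i=\Pi_i\mathcal K_\vartheta X$ and define the currents

$$
J_i=\partial_\vartheta\sum_{n>i}\|X_n\|_2^2=2\operatorname{Re}(X_{i+1},\mathrm i\mathcal DX_i),\qquad J_N=0.
$$

Then

$$
(x_{l-1}-x_l)J_{l-1}+(x_l-x_{l+1})J_l=-2\operatorname{Re}\big(X_l,\mathrm i[T_1,\mathcal D]\mathcal K_\vartheta X\big)\le2\|X_l\|_2\,\|\dot T^\vartheta X\|_2.
$$

Integrate over $\vartheta\in[0,\theta]$ and average over $X\in\mathcal B_j$. Since $j<l$, the two currents give $P(j,\ge l)$ and $P(j,>l)\ge0$, respectively. Also $x_{l-1}-x_l\ge c/k$. The Cauchy–Schwarz inequality and Eq. (21) now yield $P(j,\ge l)\le C(N-j)\sqrt{Q(j,l)}$. ∎

### E. Proof of the threshold

*Proof of Theorem 2:* Suppose that $m-m_*\to-\infty$. By Theorem 5(a), for large $k$ we have $x_{j_{m-1}}\ge L/k$ with probability at least $1-\varepsilon$. For $\vartheta\in[0,\theta]$ and $x\in[0,1]$ we have $\phi_\vartheta(x)\ge x/(1+\sigma)^4$, whereas $x_N<0$. By Theorem 4 and Chebyshev's inequality, the last pulse then leads to size $N$ with probability at most $C/L$. Since $\mu_N\to1-z^2$, and $\varepsilon$ and $1/L$ can be taken arbitrarily small, Eq. (10) gives $A\to0$.

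Now suppose that $s=m-m_*\to\infty$. We bound the ratio in Eq. (10) uniformly in $l=N-\delta$.

*The case $\delta\le s^2$.* We use the standard argument that bounds separation for reversible chains [18]. Write $m-1=t+t'$ with $t'=\lfloor s/2\rfloor$, and let $\alpha=P^t(1,\cdot)$ and $\alpha'=(QP^{t'})(l,\cdot)$. Reversibility and the Cauchy–Schwarz inequality give

$$
\frac{(P^{m-1}Q)(1,l)}{\mu_l}=\sum_i\frac{\alpha_i\alpha'_i}{\mu_i}\ge\Big(\sum_i\sqrt{\alpha_i\alpha'_i}\Big)^2\ge\Big(1-\tfrac12\|\alpha-\alpha'\|_1\Big)^2.
$$

By Theorem 4 and Eq. (13), a $Q$-step from $l$ leads to a size $j'$ with $\mathbb E(N-j')\le C(1+\delta)$. Hence $\tau(j')\le C\ln s$ with probability $1-O(1/s)$. Theorem 5(b) shows that both $\alpha$ and $\alpha'$ approach $\mu$. The ratio is therefore at least $1-o(1)$.

*The case $\delta>s^2$.* Let $l\ge2$, and apply Theorem 5(a) with $j_0=1$, $\varepsilon=1/2$ and a fixed $L$. Because $\delta\to\infty$, the first time $t$ with $j_t\ge l$ is at most $t_L$. On the event (19),

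$$
\tau(j_t)\le\tau(l)\le\tau(j_{t-1})\le\tau(j_t)+O(1).
$$

This implies $t=m_*-\tau(l)+O(1)$ and $N-j_{t-1}\le C\delta$. Only boundedly many values of $t$ are possible, so one of them satisfies

$$
\sum_{N-C\delta\le j<l}P^{t-1}(1,j)\,P(j,\ge l)\ge c.
$$

Theorem 6 and the Cauchy–Schwarz inequality give $(P^{t-1}Q)(1,l)\ge c/\delta^2$.

For large $s$ we have $0\le m-t\le s+C\ln\delta$. The chain may spend its first $m-t$ steps at size one, and $P(1,1)\ge c$ by Theorem 4. Thus

$$
(P^{m-1}Q)(1,l)\ge e^{-Cs}\delta^{-C}.
$$

For $l=1$ the same bound follows from $P(1,1)^{m-1}Q(1,1)\ge e^{-Cm}$. Since $\delta>s^2$, the bound exceeds $e^{-c\delta}\ge\mu_l$ for large $s$.

The two cases give $A\ge1-o(1)$, and $A\le1$ always holds. ∎

## IV. Arbitrary pulsed circuits

Reference [1] closes by asking how random circuits compare with optimized ones. In the number of pulses, optimization saves at most a constant factor.

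**Theorem 7 (Logarithmically many pulses are necessary).** *Consider any distribution on circuits with $m$ pulses. Each pulse may be replaced by $\exp(\mathrm i\sum_af_a(\hat n_a))$ with arbitrary real functions $f_a$. Then*

$$
A\le C\sqrt k\,\exp(-4N\Lambda^{-m}),\qquad\Lambda=2\big(\sqrt\nu+\sqrt{1+\nu}\big)^6,
$$

*where $C$ depends only on $\nu$. In particular, any fixed number of pulses gives an exponentially small frame bound, and $A\ge k^{-O(1)}$ requires $m\ge(1-o(1))\ln k/\ln\Lambda$.*

*Proof:* As in Ref. [19], we view size as a particle number in a doubled system. Add a second mode $\hat b'_a$ at each site. Let $M$ be the total particle number of all $2k$ modes, and set

$$
G=\sum_a\big(\hat b_a^\dagger\hat b_a'^\dagger-\hat b_a\hat b_a'\big),\qquad\Sigma=e^{\zeta G},\qquad\sinh^2\zeta=\nu.
$$

Then $\Sigma|0\rangle=(1-z)^{k/2}\sum_nz^{|n|/2}|n,n\rangle$. For a number-conserving operator $X$ on Fock space, let $\psi_X=\Sigma^\dagger(X\otimes1)\Sigma|0\rangle$. We have

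$$
\psi_{U^\dagger XU}=L_U\psi_X,\qquad L_U=\Sigma^\dagger(U^\dagger\otimes U^T)\Sigma.
$$

For a free evolution, $U^\dagger\otimes U^T$ commutes with $\Sigma$ and $M$. The weight $(N,0,\dots,0,-N)$ occurs only where $M\ge2N$. The component of $\Sigma\psi_X$ in $\mathcal H\otimes\mathcal H$ is the vectorized restriction of $X$, multiplied by $(B_k(N)/d)^{1/2}$. Projecting onto the isotypic component of $V_N$ therefore gives, for $s\ge0$,

$$
\frac{B_k(N)}{d}\,\|\Pi_NX\|_2^2\le e^{-4sN}\|e^{sM}\psi_X\|^2. \tag{22}
$$

By Stirling's formula, $B_k(N)=d(1-z)^kz^N\ge c/\sqrt k$.

We now bound the effect of a pulse, working first on one site. Let $0\le s_0\le1/2$, $s_t=s_0e^{-3t}$ and $\varphi_t=e^{s_t(M+1)}e^{\pm tG}\psi$. From $\pm(\hat b^\dagger\hat b'^\dagger+\hat b\hat b')\le M+1$ we get

$$
\partial_t\|\varphi_t\|^2\le2(\sinh2s_t-3s_t)\,\langle\varphi_t,(M+1)\varphi_t\rangle\le0.
$$

This computation is justified when $\psi$ has finitely many particles. Indeed, the Fock coefficients of $e^{\pm tG}\psi$ then decay like $(\tanh t)^{M/2}$ up to polynomial factors, and $e^{2s_t}\tanh t<1$. The resulting inequality extends to all $\psi$ by Fatou's lemma. With $\kappa=e^{3\zeta}$, it reads

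$$
\|e^{s(M+1)}\Sigma^{\pm1}\psi\|\le\|e^{\kappa s(M+1)}\psi\|\quad\text{for }0\le\kappa s\le1/2.
$$

For an on-site pulse $K$, the unitary $K^\dagger\otimes K^T$ commutes with $M$ and fixes $\Sigma|0\rangle$. Thus $L_K$ fixes the vacuum and preserves its orthogonal complement, where $M+1\le2M$. Applying the last inequality twice on that complement, and using $\Lambda=2\kappa^2$, we find that $e^{sM}L_Ke^{-\Lambda sM}$ is a contraction for $s\le1/\Lambda$. The same holds on $k$ sites, because a tensor product of contractions is a contraction.

The vector $\psi_S$ has $M=2$ and squared norm $k(k-1)\nu(1+\nu)\le2\|S\|_2^2/d$. Taking $s=\Lambda^{-m}$ and iterating over the pulses gives $\|e^{sM}L_U\psi_S\|\le e^2\|\psi_S\|$. By Eq. (22), every circuit satisfies

$$
\|\Pi_Nw\|_2^2\le C\sqrt k\,\exp(-4N\Lambda^{-m}).
$$

Finally, $A\le\operatorname{Tr}(\Pi_N\mathcal W)/v_N\le\mathbb E\|\Pi_Nw\|_2^2/\mu_N$, and $\mu_N\ge c$. ∎

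## V. Optical lattice systems

We now turn the frame bound into a reconstruction guarantee and describe what an experiment would need.

### A. Compressed sensing without tightness

The criterion used in Ref. [1] is that $\mathcal W$ be close to the identity in operator norm. For random pulsed circuits, the eigenvalue of $\mathcal W$ on $V_1$ is at least $e^{-Cm}d^2/k^2$, by Eq. (7) and Theorem 4. Since $\ln d\asymp k$, that criterion would demand a number of pulses at least linear in $k$.

A lower frame bound is enough, however. The following is a one-sided version of the restricted isometry argument of Ref. [20], with positivity in place of trace-norm minimization [21].

**Theorem 8 (Compressed sensing).** *Let $w_1,\dots,w_n$, $n\ge3$, be independent observables from a random circuit with frame bound $A>0$. Suppose that $n/\ln^3n\ge CA^{-1}rdk^2\ln d$. Then, with probability at least $1-1/d$, all states $\rho$ of rank at most $r$ and all states $\rho'$ satisfy*

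$$
\|\rho'-\rho\|_2^2\le\frac{4d^2}{An}\sum_{i=1}^n(w_i,\rho'-\rho)^2.
$$

*Proof:* We use Theorem 1 of Ref. [22] for the squared loss. It implies the following for a class of functions with $|f|\le1$ and worst-case Rademacher complexity $\mathcal R_n$. With probability at least $1-\varepsilon$ over independent samples $y_1,\dots,y_n$, every $f$ in the class obeys

$$
\mathbb Ef^2\le\frac2n\sum_if(y_i)^2+C\Big(\mathcal R_n^2\ln^3n+\frac{\ln(1/\varepsilon)}n\Big).
$$

Take $f(y)=(y,X)$ with Hermitian $X$ and $y$, where $\|X\|_1\le1$ and $\|y\|_\infty\le1$. For independent random signs one has $\mathbb E\|\sum_i\pm y_i\|_\infty\le\sqrt{2n\ln2d}$ [23], so $\mathcal R_n^2\le2\ln(2d)/n$.

Equation (2) and $\|S\|_\infty=N(k-1)$ give $\|w_i\|_\infty^2\le k^2/d$. We may therefore set $y_i=\sqrt d\,w_i/k$. With $\varepsilon=1/d$, all traceless Hermitian $X$ satisfy

$$
\frac A{d^2}\|X\|_2^2\le\frac2n\sum_i(w_i,X)^2+C\,\frac{k^2\ln d\,\ln^3n}{dn}\,\|X\|_1^2.
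$$

The traceless operator $X=\rho'-\rho$ has at most $r$ negative eigenvalues, so $\|X\|_1^2\le4r\|X\|_2^2$. The last term is then at most half of the left-hand side. ∎

Above the threshold, $O(rd\,\mathrm{polylog}\,d)$ mean time-of-flight signals therefore determine every state of rank $r$. Any state that fits the data well is close to the true one, and such a state can be found by convex optimization.

### B. Realization of the circuit

A pulse is a hold in a deep lattice [3], with $\theta$ equal to the on-site interaction energy times the hold time. Any free evolution on a chain decomposes into $O(k)$ layers of two-mode gates [24]. Reference [25] shows how to implement these gates with an optical superlattice and site-resolved potential shifts. Just above the threshold, the whole circuit thus has depth $O(k\log k)$, and only $O(\log k)$ of its layers are interacting.

This asks for more control than the speckle scheme of Ref. [1]. The potential shifts must be programmable, and the interaction must be switched off between the pulses. As in every scheme that reconstructs arbitrary states, the number of settings is exponential in $k$.

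## VI. Conclusion

One interaction pulse makes the mean time-of-flight signal tomographically complete for lattice bosons, but leaves it exponentially ill conditioned. The optimal lower frame bound is reached after logarithmically many pulses. For random circuits the transition occurs at $m_*$, within a bounded window.

Completeness from one pulse is particular to bosons. A Fermi–Hubbard pulse maps each annihilation operator to a cubic polynomial, so $m$ such pulses produce at most $3^m$-body observables.

Three questions remain open. We have not computed the profile of $A$ inside the window, which matters for small lattices. The best constant for optimized circuits lies between those of Theorems 2 and 7. Finally, it would be useful to know how many layers of non-interacting speckle dynamics are needed in place of each Haar-random evolution.
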